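# Lower Bounds on the Block Size of Semidefinite Formulations in Free Material Optimization with Eigenfrequency Constraints

Claude

*Autonomous unpublished manuscript*

**Keywords.** material optimization, eigenfrequency constraints, semidefinite programming, extended formulations, chordal decomposition

**AMS subject classifications.** 74P05, 90C22, 90C60, 90C90

## Abstract

A bound on the fundamental eigenfrequency adds a very large linear matrix inequality to the discretized free material optimization problem. We determine how far auxiliary variables can split this inequality into smaller blocks. We consider multilinear elements on uniform meshes of width $h$ in dimension $d=2,3$, with void allowed and a strictly feasible frequency threshold. A reformulation must keep all feasible designs whose compliance is below a fixed level, which may be arbitrarily close to the optimum. We show that every exact reformulation has a block of order at least $ch^{1-d}$, however many blocks it uses. Moreover, a reformulation with polynomially many blocks needs a block of order $h^{1-d+o(1)}$ even if it guarantees only a fixed, arbitrarily small fraction of the prescribed frequency. Chordal decomposition attains the order $h^{1-d}$, so the exponent is sharp in both cases.

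## 1 Introduction

In free material optimization (FMO) one designs the whole elasticity tensor at each point of a body [5, 4]. Stingl, Kočvara and Leugering [21] added a lower bound on the fundamental eigenfrequency to this model. They wrote the discrete problem as a linear semidefinite program (SDP) containing the inequality $A(E)-\hat\lambda M(E)\succcurlyeq0$, where $A(E)$ and $M(E)$ are the stiffness and mass matrices of the design $E$. They found this program impractical, in large part because of the order of its matrix constraints. They therefore gave up convexity and passed to a low-rank version of the dual, which has only small matrix inequalities.

This leaves open whether a better linear SDP exists. For the compliance it does: the large compliance inequality can be decomposed with a great gain in speed [17], and even into blocks whose order does not depend on the mesh. For the frequency constraint, chordal decomposition [1] gives blocks as large as a cross-section of the mesh, that is, of order $h^{1-d}$.

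We prove that this order cannot be improved for multilinear elements on uniform meshes, when void is allowed and the threshold is strictly feasible. The results cover every reformulation that keeps the feasible designs with compliance below a fixed level above the optimum. An exact one needs a block of order $ch^{1-d}$. Our main result is that approximation does not help. With polynomially many blocks, order $h^{1-d+o(1)}$ is needed to guarantee even one percent of the required frequency. The domain, the supports and the load are fixed in advance and are not tailored to the proof.

The closest earlier results concern other convex sets. Fawzi [12] and Averkov [2] determined the block order needed for exact descriptions of the semidefinite cone and of cones of sums of squares. Fawzi and Parrilo [14] treated the correlation polytope for fixed block order. Polyhedral approximations of spectrahedra were studied in [6, 13]. Song and Parrilo [20] showed that approximating the unit-trace semidefinite $n\times n$ matrices within a constant dilation takes $\exp(c\min\{\sqrt n,n/k\})$ blocks of order $k$.

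These results do not apply directly to FMO. The matrices $A(E)-\hat\lambda M(E)$ are sparse, the material must be positive semidefinite, and each gain in stiffness is paid for in mass. Also, the design space has dimension $O(h^{-d})$, so it can contain a full semidefinite cone only up to order $O(h^{-d/2})$. In three dimensions this is far below the order $h^{-2}$ that we obtain. The bounds of [18] on the total size of an SDP do not apply either, since our set has an SDP description of polynomial size.

Sections 2 and 3 contain the model and the results. In Section 4 we cut a small hole into a nearly optimal design and reduce the problem to a clamped cube. Section 5 treats approximate formulations. There we build signed graphs out of elastic rods and follow the scheme of Chan, Lee, Raghavendra and Steurer [8] for linear programs. A matrix version of Chang's lemma [9] lets us carry this scheme up to blocks of nearly full order. Section 6 treats exact formulations by means of a fibre net with a highly multiple eigenvalue, and ends with Averkov's argument. Section 7 discusses the scope of the results. Two technical proofs are given in the appendices.

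We write $\mathbb S^k$ for the symmetric $k\times k$ matrices, $\mathbb S^k_+$ for the positive semidefinite ones, $\langle X,Y\rangle=\mathrm{Tr}(XY)$, and $\|X\|$ for the spectral norm. Further, $[q]=\{1,\dots,q\}$. For a function $Y$ of uniform random signs $\xi_j$ we put $\chi_I(\xi)=\prod_{j\in I}\xi_j$ and $\widehat Y(I)=\mathbb E[\chi_IY]$.

## 2 The mathematical model and its discretization

Let $d\in\{2,3\}$ and $D=d(d+1)/2$. Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain whose closure is a union of cubes of a grid of width $h_0$. The body is clamped on a nonempty union $\Gamma_0$ of boundary faces and carries a load $f\in[L_2(\Gamma)]^d$ on the remaining boundary $\Gamma$. Put
$$\mathcal V=\{u\in[H^1(\Omega)]^d\mid u=0\text{ on }\Gamma_0\}.$$
The strain $e(u)\in\mathbb R^D$ has the entries $\partial_iu_i$, followed by $(\partial_iu_j+\partial_ju_i)/\sqrt2$ for $i<j$. For a field $E$ with values in $\mathbb S^D$ we define
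$$a_E(u)=\int\langle Ee(u),e(u)\rangle\,dx,\qquad b_E(u)=\int\mathrm{Tr}(E)\,|u|^2\,dx .$$
The admissible materials and the compliance are
$$\mathcal E=\Big\{E\in L^\infty(\Omega;\mathbb S^D_+)\ \Big|\ \mathrm{Tr}(E)\le\bar\rho,\ \int_\Omega\mathrm{Tr}(E)=\bar v\Big\},\qquad c(E)=\sup_{u\in\mathcal V}\Big\{2\int_\Gamma f\cdot u-a_E(u)\Big\}.$$
For a threshold $\hat\lambda>0$, the frequency constraint reads
$$a_E(u)\ge\hat\lambda\,b_E(u)\qquad\forall u\in\mathcal V.\tag{1}$$
This is the model of [21], with the mass constant absorbed into $\hat\lambda$. The lower trace bound is zero, as in the three numerical examples of that paper. The following Slater condition is assumed throughout.

**Assumption 2.1.** *There are $E^\circ\in\mathcal E$ and $\delta>0$ such that $E^\circ\succcurlyeq\delta I$, $\mathrm{Tr}(E^\circ)\le\bar\rho-\delta$, and $a_{E^\circ}\ge(\hat\lambda+\delta)b_{E^\circ}$ on $\mathcal V$.*

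For example, it holds if $0<\bar v<\bar\rho|\Omega|$ and $\hat\lambda$ is below the smallest eigenvalue of some homogeneous positive definite design.

Let $c^*$ be the infimum of $c(E)$ over all $E\in\mathcal E$ satisfying (1). We fix a number $\gamma>c^*$.

For $h=h_0/j$, $j\in\mathbb N$, we use the uniform mesh of width $h$. Let $\mathcal V_h\subset\mathcal V$ consist of the continuous, elementwise multilinear displacements, and let $\mathcal E_h\subset\mathcal E$ consist of the elementwise constant materials. The matrices of $a_E$ and $b_E$ on $\mathcal V_h$ are $A(E)$ and $M(E)$; the Gauss rule with $2^d$ points computes them exactly. The discrete compliance $c_h(E)$ is defined by taking the supremum over $\mathcal V_h$. We study the set
$$\mathcal F_h=\{E\in\mathcal E_h\mid c_h(E)\le\gamma,\ \ A(E)-\hat\lambda M(E)\succcurlyeq0\},$$
which is a sublevel set of the linear SDP (23) in [21].

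## 3 Linear SDP formulations

**Definition 3.1.** *Let $0<\theta\le1$ and $k,m\ge1$. Consider a set of elementwise constant fields*
$$\mathcal P=\{E\mid\exists y:\ G_0(E,y)=0,\ \ G_i(E,y)\succcurlyeq0,\ i=1,\dots,m\},$$
*where all maps are affine, $G_0$ is vector valued, and $G_1,\dots,G_m$ are symmetric matrices of order at most $k$. We call $\mathcal P$ a $(k,m)$-formulation of quality $\theta$ if*
$$\mathcal F_h\subset\mathcal P\subset\{E\mid A(E)-\theta\hat\lambda M(E)\succcurlyeq0\}.$$

Scalar inequalities count as blocks of order one. The numbers of auxiliary variables and equations are not restricted, and the maps may depend on the data in any way. Every exact description of $\mathcal F_h$ has quality one.

We first record what known techniques achieve.

**Proposition 3.2.** *The set $\mathcal F_h$ has an exact description with $k=O(h^{1-d})$ and $m=O(h^{-d})$. Without the frequency constraint, $k=D+1$ suffices.*

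*Proof.* Write $A(E)=\sum_gB_g^\top E_gB_g$ as a sum over Gauss points, and let $f$ also denote the discrete load vector. Then $c_h(E)\le\gamma$ if and only if there are $\sigma_g\in\mathbb R^D$ and $t_g\in\mathbb R$ with
$$\sum_gB_g^\top\sigma_g=f,\qquad\sum_gt_g\le\gamma,\qquad\begin{pmatrix}t_g&\sigma_g^\top\\ \sigma_g&E_g\end{pmatrix}\succcurlyeq0 .$$
Indeed, these conditions give $2f^\top u-u^\top A(E)u\le\sum_g t_g$ for all $u$. Conversely, solve $A(E)u=f$ and take $\sigma_g=E_gB_gu$ and $t_g=\sigma_g^\top B_gu$.

Now group the nodes into layers according to their first coordinate. Then $A(E)-\hat\lambda M(E)$ is block tridiagonal, with blocks of order $O(h^{1-d})$. Such a matrix is positive semidefinite if and only if it is a sum of positive semidefinite matrices, each supported on two consecutive layers [1]. □

Our results show that this simple construction is essentially the best one.

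**Theorem 3.3.** *Let Assumption 2.1 hold and let $\gamma>c^*$. For every $\theta\in(0,1]$ and $r\in\mathbb N$ there are $c,h_1>0$ such that, for $h\le h_1$, every $(k,m)$-formulation of quality $\theta$ satisfies*
$$m^{1/r}\,k\log(2km)\ \ge\ c\,h^{1-d}.$$

**Corollary 3.4.** *Under the same assumptions, fix $\theta\in(0,1]$ and $a,\epsilon>0$. For all sufficiently small $h$, every formulation of quality $\theta$ with at most $h^{-a}$ blocks has a block of order at least $h^{1-d+\epsilon}$.*

*Proof.* Take $r>a/\epsilon$. If $k\le h^{1-d}$, then $\log(2km)=O(\log(1/h))$, and Theorem 3.3 gives the claim. □

**Theorem 3.5.** *Let Assumption 2.1 hold and let $\gamma>c^*$. There are $c,h_1>0$ such that, for $h\le h_1$ and every $m$, each $(k,m)$-formulation of quality one satisfies $k\ge c\,h^{1-d}$.*

In both theorems the constants may depend on the data of the problem and on $\gamma$.

## 4 The reduction to a clamped cube

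We call a function $s(a,b)$ on a product of two sets *$(k,m)$-factorable* if each of its finite submatrices can be written as
$$s(a,b)=\sum_{i=1}^m\langle X_i(a),Y_i(b)\rangle,\qquad X_i(a),Y_i(b)\in\mathbb S^k_+ .\tag{2}$$
This property is preserved when rows are multiplied by positive numbers.

Divide $Q_n=[0,n]^d$ into unit cells. Let $\mathcal W_n$ be the space of continuous, cellwise multilinear vector fields that vanish on $\partial Q_n$. For a given $\mu>0$ and a cellwise constant field $H:Q_n\to\mathbb S^D$, put $\Phi_H=a_H-\mu b_H$. We call $H$ *stable* if $H\succcurlyeq0$ and $\Phi_H$ is positive definite on $\mathcal W_n$. No trace or volume constraint is imposed on $H$.

**Proposition 4.1.** *There is $\ell_0>0$ with the following property. Let $n\ge2$, $nh\le\ell_0$ and $\mu=\hat\lambda h^2$. If a $(k,m)$-formulation of quality $\theta$ exists, then*
$$(H,w)\mapsto a_H(w)-\theta\mu\,b_H(w),\qquad H\text{ stable},\ w\in\mathcal W_n,$$
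*is $(k,m+1)$-factorable.*

The proof uses two lemmas. The first is the factorization theorem of [23, 16], in the form that we need.

**Lemma 4.2.** *If $\mathcal P\neq\emptyset$ is a $(k,m)$-formulation of quality $\theta$, then $a_E(u)-\theta\hat\lambda b_E(u)$ is $(k,m+1)$-factorable on $\mathcal P\times\mathcal V_h$.*

*Proof.* Let $Z$ be the set of feasible pairs $z=(E,y)$, and let $z_0$ lie in its relative interior. If $G_i(z_0)v=0$, then the nonnegative affine function $v^\top G_i(z)v$ vanishes on $Z$. Hence $G_i(z)v=0$ on the affine hull of $Z$. We restrict $z$ to this hull and compress $G_i$ to the range of $G_i(z_0)$. The description of $Z$ then becomes strictly feasible.

For fixed $u$, the function $a_E(u)-\theta\hat\lambda b_E(u)$ is linear and nonnegative on $Z$. By strong duality it equals $Y_0(u)+\sum_{i=1}^m\langle G_i(z),Y_i(u)\rangle$ with $Y_0(u)\ge0$ and $Y_i(u)\succcurlyeq0$. Choose one $y$ for each $E\in\mathcal P$, and pad the matrices with zeros. □

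The second lemma is proved in Appendix A.

**Lemma 4.3.** *There is $\ell_0>0$ such that, whenever $nh\le\ell_0$, there are a closed cube $Q\subset\Omega$ consisting of $n^d$ elements and a design $E'\in\mathcal E_h$ with these properties:*

*a) $E'=0$ on $Q$, $\mathrm{Tr}(E')<\bar\rho$ and $c_h(E')<\gamma$;*

*b) $A(E')-\hat\lambda M(E')\succcurlyeq0$, and its kernel consists of the displacements that vanish outside $Q$.*

We also use Finsler's lemma in the following form.

**(F)** *Let $\Phi_0,\Phi$ be quadratic forms on a finite-dimensional space. If $\Phi_0$ is positive semidefinite and $\Phi$ is positive definite on $\ker\Phi_0$, then $\Phi_0+t\Phi$ is positive definite for all small $t>0$.*

*Proof of Proposition 4.1.* Transfer a stable $H$ and a field $w\in\mathcal W_n$ to the cube $Q$ of Lemma 4.3, and extend them by zero. This multiplies $a_H(w)$ by $h^{d-2}$ and $b_H(w)$ by $h^d$. By (F), the design $E'+tH$ satisfies the discrete frequency constraint for small $t>0$.

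Choose $\kappa\le1$ so that $E=\kappa(E'+tH)$ has volume $\bar v$. Then $\kappa\to1$ as $t\to0$, and $c_h(E)\le c_h(E')/\kappa$. Hence $E\in\mathcal F_h$ for small $t$. Since $E'$ vanishes on $Q$,
$$a_E(w)-\theta\hat\lambda b_E(w)=\kappa th^{d-2}\big(a_H(w)-\theta\mu b_H(w)\big),$$
where the right-hand side is computed on $Q_n$. The positive factor does not depend on $w$, so Lemma 4.2 gives the claim. □

We close the section with a standard normalization; compare [7].

**Lemma 4.4.** *Let (2) hold for a finite matrix, and let $\pi$ be a positive probability vector on its rows. The factors can be chosen so that each $\Pi_i=\sum_a\pi_aX_i(a)$ is an orthogonal projection and*
$$\sum_i\mathrm{Tr}\,Y_i(b)=\sum_a\pi_as(a,b)\qquad\text{for all }b.$$
*In particular, pointwise limits of $(k,m)$-factorable functions are $(k,m)$-factorable.*

*Proof.* Let $T_i=(\sum_a\pi_aX_i(a))^{1/2}$, with pseudoinverse $T_i^+$. Replace $X_i$ by $T_i^+X_iT_i^+$ and $Y_i$ by $T_iY_iT_i$. This preserves (2), because the range of $X_i(a)$ lies in that of $T_i$. Now $Y_i=\Pi_iY_i\Pi_i$, which gives the trace identity. Along a convergent sequence of matrices the normalized factors are bounded, so a subsequence converges. □

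## 5 The lower bound for approximate formulations

We will build designs in which finitely many rods slide along their axes and are coupled by shear springs. The pattern of the springs is a signed graph. Globally it holds all rods in place, but this cannot be detected from a few rods at a time. We then show that a block of order $k$ effectively involves only about $k$ of the $ch^{1-d}$ possible rod positions.

The graph is supplied by the next lemma, which is proved in Appendix B. It is a variant of the local distributions on graphs of large girth in [15, 10].

**Lemma 5.1.** *Let $r\in\mathbb N$ and $\varepsilon>0$. There is a graph $G$ with vertex set $V$, obtained from a cubic bipartite graph by replacing each edge by a path of length three, together with edge signs $\sigma_{uv}=\pm1$ and a linear functional $\Lambda$ on the functions $\{\pm1\}^V\to\mathbb R$, such that:*

*a) the form $L(\zeta)=\sum_{uv}(\zeta_u-\sigma_{uv}\zeta_v)^2$, summed over the edges, satisfies $|\zeta|^2\le128\,L(\zeta)$ for all $\zeta\in\mathbb R^V$;*

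*b) $\Lambda(1)=1$, $|\Lambda(\chi_I)|\le1$ for all $I\subset V$, and $\Lambda(g)\ge0$ for every nonnegative $g$ that depends on at most $7r$ coordinates;*

*c) $\Lambda(L)\le\varepsilon|V|$.*

Let $\mathcal L_q$ be the set of the $dq^{d-1}$ axis-parallel lines in $[q]^d$. A *placement* is an injective map $\alpha:V\to\mathcal L_q$ that sends adjacent vertices to intersecting lines.

**Lemma 5.2.** *For all sufficiently large $q$ there is a random placement $\alpha$ such that every $J\subset\mathcal L_q$ satisfies*
$$\mathbb P\big(|\alpha(V)\cap J|\ge7r\big)\le2^{|V|+1}\big(|J|/q^{d-1}\big)^r .$$

*Proof.* We use independent uniform labels in $[q]$. For $d=2$, give each vertex one label. Send one colour class of $G$ to the horizontal lines and the other to the vertical lines with these labels.

For $d=3$, give each vertex $u$ of the cubic graph two labels $x_u,y_u$, and give each of its edges $e$ a label $z_e$. Orient $e$, and let $u,u',v',v$ be the path that replaces it. Put
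$$\alpha(u)=(x_u,y_u,\cdot\,),\qquad\alpha(u')=(\,\cdot\,,y_u,z_e),\qquad\alpha(v')=(x_v,\cdot\,,z_e),$$
where the dot marks the free coordinate. Consecutive lines along the path intersect.

We condition on the event that all labels are distinct. It has probability at least $1/2$ for large $q$, and it makes $\alpha$ injective. Each vertex shares label variables with at most six others. So any $7r$ vertices include $r$ whose label variables are pairwise disjoint. Before conditioning, their lines are independent, and each is uniform among the $q^{d-1}$ lines of its direction. A union bound over subsets of $V$ completes the proof. □

Next we realize a placement by a material. Let $n$ be divisible by 3, let $s\ge5$ be an integer, and let $q=\lfloor n/(3s)\rfloor-1$. Identify $j\in[q]$ with the coordinate $n/3+js$. Each $\ell\in\mathcal L_q$ then becomes a mesh line that crosses $Q_n$. It has a direction $i=i(\ell)$ and fixed coordinates $\ell_j$, $j\ne i$. Put
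$$\psi_\ell(x)=\prod_{j\ne i}\max\{0,1-|x_j-\ell_j|\},\qquad\phi(t)=\min\{1,\,3t/n,\,3(n-t)/n\}.$$
For $\xi\in\{\pm1\}^{\mathcal L_q}$ we define the test displacement $w^\xi\in\mathcal W_n$ by
$$w^\xi_i(x)=\phi(x_i)\sum_{\ell:\ i(\ell)=i}\xi_\ell\,\psi_\ell(x).$$
Finally, put $K=768$ and $\nu=\mu n^2$.

**Lemma 5.3.** *There are $\nu_0,C_0>0$, depending only on $G$, such that the following holds if $\nu\le\nu_0$ and $s\ge C_0/(\theta\nu)$. For every placement $\alpha$ there are a stable $H$ and a number $\beta_\alpha\ge\theta|V|/(8K)$ with*
$$a_H(w^\xi)-\theta\mu\,b_H(w^\xi)=3^{2-d}K\mu n\,\big(L(\xi\circ\alpha)-\beta_\alpha\big)\qquad\text{for all }\xi .\tag{3}$$

*Proof.* We assume $\nu\le1$, and $C$ denotes constants that depend only on $G$.

*The design.* Let $Z$ be the union of the intervals $(p-2,p+2)$, where $p$ runs over the fixed coordinates of the lines in $\alpha(V)$. It lies in $(n/3,2n/3)$ and has length at most $8|V|$. The field $H$ is the sum of three kinds of material, which we specify by their energy densities.

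1. A *background* with density $\omega(x)\sum_i(\partial_iw_i)^2$. Here $\omega(x)=1/n$ if some coordinate of $x$ lies in $Z$, and $\omega(x)=n^{1-d}$ otherwise. Its trace is $d\omega$. We denote its energy by $a_0(w)$.

2. For each $u\in V$, a *rod* and a *sleeve*. Let $\ell=\alpha(u)$ and $i=i(\ell)$, and measure distances in the maximum norm. The rod is $\{\mathrm{dist}(x,\ell)<1,\ n/3<x_i<2n/3\}$. The sleeve is $\{1<\mathrm{dist}(x,\ell)<2\}$, along the full length of $Q_n$. On their union $U_u$ the density is $(\partial_iw_i)^2$ and the trace is 1. We denote this energy by $a_u(w)$.

3. For each edge $uv$, a *spring*. Let $\alpha(u),\alpha(v)$ have directions $i,j$ and meet at the node $y$. Choose a cell $C_{uv}$ with vertex $y$ that extends from $y$ with signs $\tau_1,\dots,\tau_d$ along the axes, where $\tau_i\tau_j=-\sigma_{uv}$. On this cell the density is $K\mu n(\partial_jw_i+\partial_iw_j)^2$ and the trace is $2K\mu n\le2K$.

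The cell $C_{uv}$ lies in the rods of both $u$ and $v$. If $w_i=\zeta_u\psi_{\alpha(u)}$ and $w_j=\zeta_v\psi_{\alpha(v)}$ on it, then
$$\int_{C_{uv}}(\partial_jw_i+\partial_iw_j)^2=3^{2-d}(\tau_j\zeta_u+\tau_i\zeta_v)^2=3^{2-d}(\zeta_u-\sigma_{uv}\zeta_v)^2.\tag{4}$$

*Stability.* Let $w\in\mathcal W_n$. Let $\rho_i$ be $\mathrm{Tr}(H)$ minus the traces of the rods and sleeves of direction $i$. We claim that on almost every line parallel to the $i$-th axis,
$$\int_0^n\rho_i\,dx_i\le Cn\min\omega,$$
where the minimum is taken along that line.

If $d=2$, or if a fixed coordinate of the line lies in $Z$, then $\omega=1/n$ along the line. The line meets each transversal $U_u$ in a set of length at most 4, and each spring in a set of length at most 1. So the integral is at most $C$. In the remaining case $d=3$, and the line misses all rods, sleeves and springs, since their points have at least two coordinates in $Z$. The integral is then at most $3(|Z|+1)/n$, while $\omega\ge n^{-2}$. This proves the claim.

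On each such line, $\max w_i^2\le n\int(\partial_iw_i)^2dx_i$. Therefore
$$\sum_i\int\rho_iw_i^2\le Cn^2a_0(w).\tag{5}$$

Now fix $u\in V$, with $\ell=\alpha(u)$ and $i=i(\ell)$. Let $\zeta_u$ be the value of $w_i$ at the node of $\ell$ with $x_i=n/3$. On a cell, $\int(\partial_iw_i)^2$ is at least $6^{1-d}$ times the sum of the squared increments of $w_i$ along the edges of direction $i$. Every mesh line parallel to $\ell$ at distance 1 or 2 lies in the closure of the sleeve, and $w_i$ vanishes at its ends. The middle third of $\ell$ lies in the closure of the rod. By the Cauchy–Schwarz inequality,
$$|w_i-\zeta_u\psi_\ell|^2\le36\,n\,a_u(w)$$
at all nodes of $\overline{U_u}$. By multilinearity, this bound holds throughout $U_u$. With 144 in place of 36, it also holds for each first partial derivative of $w_i-\zeta_u\psi_\ell$.

Since $\int_{U_u}\psi_\ell^2=(2/3)^{d-1}n/3$, we obtain
$$\int_{U_u}w_i^2\le n\zeta_u^2+Cn^2a_u(w).\tag{6}$$
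From (4) and the inequality $(a+b)^2\ge a^2/2-b^2$ we obtain
$$\int_{C_{uv}}(\partial_jw_i+\partial_iw_j)^2\ge\tfrac16(\zeta_u-\sigma_{uv}\zeta_v)^2-Cn\big(a_u(w)+a_v(w)\big).\tag{7}$$
The mass $b_H(w)$ is the left-hand side of (5) plus the left-hand sides of (6) for all $u$. Thus (5)–(7) give
$$\Phi_H(w)\ge(1-C\nu)\Big(a_0(w)+\sum_ua_u(w)\Big)+\mu n\Big(\frac K6L(\zeta)-|\zeta|^2\Big).$$
The last term is nonnegative by Lemma 5.1 a), and $a_0$ is positive definite on $\mathcal W_n$. Hence $H$ is stable if $\nu\le\nu_0$, where $\nu_0$ depends only on $G$.

*The test displacements.* The functions $\psi_\ell$ of parallel lines have disjoint supports. So $a_0(w^\xi)$ and $b_H(w^\xi)$ do not depend on $\xi$. The axial component of $w^\xi$ is constant along each rod and vanishes on its sleeve, so $a_u(w^\xi)=0$. By (4), identity (3) holds with
$$\beta_\alpha=\frac{\theta\mu\,b_H(w^\xi)-a_0(w^\xi)}{3^{2-d}K\mu n}.$$
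The rods alone give $b_H(w^\xi)\ge|V|(2/3)^{d-1}n/3\ge|V|n/7$.

The derivative $\partial_iw_i^\xi$ is bounded by $3/n$. It is supported in the outer thirds of the tubes $\{\psi_\ell>0\}$ of direction $i$, and each tube has volume at most $4n$. There $\omega=n^{1-d}$, except when $d=3$ and a fixed coordinate of $\ell$ lies in $Z$. There are at most $Cq$ such exceptional lines. Since $q\le n/s$,
$$a_0(w^\xi)\le\frac{36}n\Big(dq^{d-1}n^{1-d}+\frac{Cq}n\Big)\le\frac C{sn}=\frac{C}{s\nu}\,\mu n .$$
For $C_0$ large enough this is at most $\theta\mu n/56$. It follows that $\beta_\alpha\ge\theta|V|/(8K)$. □

The last lemma limits the number of lines that a single block can involve. For $k=1$ it is a form of Chang's lemma [9]. Fourier inequalities for matrix-valued functions in Schatten norms appear in [3]. Here we need the spectral norm, and a bound that is linear in $k$ up to a logarithm.

We use the following inequality [22, Theorem 1.2]. If $S_j\in\mathbb S^k$ satisfy $\|\sum_jS_j^2\|\le\varsigma^2$ and $\epsilon_j$ are independent uniform signs, then
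$$\mathbb P\Big(\lambda_{\max}\Big(\sum_j\epsilon_jS_j\Big)\ge1\Big)\le k\,e^{-1/(2\varsigma^2)}.\tag{8}$$

**Lemma 5.4.** *Let $Y:\{\pm1\}^{\mathcal L_q}\to\mathbb S^k_+$ satisfy $\mathbb EY\preccurlyeq I$ and $\mathrm{Tr}\,Y(\xi)\le B$ for all $\xi$, where $B\ge1$. Let $0<\eta\le1$ and $t\in\mathbb N$. There is a set $J\subset\mathcal L_q$ with*
$$|J|\le32\,t\,k\,\eta^{-2}\log(2kB/\eta)$$
*such that $\|\widehat Y(I)\|<\eta$ whenever $|I|\le t$ and $I\not\subset J$.*

*Proof.* Consider the sets $I$ with $|I|\le t$ and $\|\widehat Y(I)\|\ge\eta$. Among them choose a maximal family $I_1,\dots,I_p$ whose indicator vectors are linearly independent over $\mathbb F_2$. Every set under consideration is contained in $J=\bigcup_jI_j$. It remains to bound $p$, and we may assume $p\ge1$.

Choose unit vectors $v_j$ and $\epsilon_j=\pm\chi_{I_j}(\xi)$ such that $\mathbb E[\epsilon_j\,v_j^\top Yv_j]\ge\eta$. By linear independence, the $\epsilon_j$ are independent uniform signs. Put
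$$W=\sum_j\epsilon_jv_jv_j^\top,\qquad T=\frac\eta4\Big(\frac pk\,I+\sum_jv_jv_j^\top\Big),\qquad u_j=T^{-1/2}v_j .$$
Then $\mathrm{Tr}\,T=\eta p/2$, $|u_j|^2\le4k/(\eta p)$ and $\sum_ju_ju_j^\top\preccurlyeq(4/\eta)I$. Hence $\|\sum_j(u_ju_j^\top)^2\|\le16k/(\eta^2p)$. By (8), the inequality $W\preccurlyeq T$ fails with probability at most $k\exp(-\eta^2p/(32k))$. In all cases $\langle Y,W\rangle\le pB$. Therefore
$$\eta p\le\mathbb E\langle Y,W\rangle\le\frac{\eta p}2+pBk\exp\Big(-\frac{\eta^2p}{32k}\Big),$$
which gives $p\le32k\eta^{-2}\log(2kB/\eta)$. □

*Proof of Theorem 3.3.* Apply Lemma 5.1 with the given $r$ and with $\varepsilon=\theta/(16K)$. Let $\ell_1=\min\{\ell_0,(\nu_0/\hat\lambda)^{1/2}\}$, and let $n$ be the largest multiple of 3 with $nh\le\ell_1$. With $\mu=\hat\lambda h^2$ and $h$ small, we have $\hat\lambda\ell_1^2/4\le\nu\le\nu_0$. So the spacing $s$ in Lemma 5.3 can be chosen independently of $h$, and then $q\ge c/h$.

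Let $\alpha$ be the random placement of Lemma 5.2, and let $m'=m+1$. Proposition 4.1 and Lemma 5.3 give
$$L(\xi\circ\alpha)-\beta_\alpha=\sum_{i=1}^{m'}\langle X_i(\alpha),Y_i(\xi)\rangle,\qquad\beta_\alpha\ge2\varepsilon|V|,\tag{9}$$
with factors in $\mathbb S^k_+$. The left-hand side is at most $6|V|$, since $G$ has at most $3|V|/2$ edges.

We first normalize as in Lemma 4.4, so that $\mathbb EX_i$ is a projection and $\sum_i\mathrm{Tr}\,Y_i(\xi)\le6|V|$. Next we put $D_i=\mathbb EY_i+I/(km')$, and replace $X_i$ by $D_i^{1/2}X_iD_i^{1/2}$ and $Y_i$ by $D_i^{-1/2}Y_iD_i^{-1/2}$. Then (9) still holds, and
$$\mathbb EY_i\preccurlyeq I,\qquad\mathrm{Tr}\,Y_i(\xi)\le6|V|km',\qquad\mathbb E\sum_i\mathrm{Tr}\,X_i(\alpha)\le6|V|+1\le7|V| .$$
Apply Lemma 5.4 to each $Y_i$ with $t=|V|$ and $\eta=2^{-|V|}\varepsilon/15$. This gives sets $J_i$ with $|J_i|\le Ck\log(2km)$, where $C$ depends only on $\theta$ and $r$.

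Suppose that
$$m'\,2^{|V|+1}\big(Ck\log(2km)/q^{d-1}\big)^r<\tfrac12 .\tag{10}$$
By Markov's inequality and Lemma 5.2, there is then a placement $\alpha$ with
$$\sum_i\mathrm{Tr}\,X_i(\alpha)\le14|V|\qquad\text{and}\qquad|\alpha(V)\cap J_i|<7r\ \text{ for all }i .$$
Fix this $\alpha$ and identify $V$ with $\alpha(V)$. Averaging (9) over the signs outside $V$ gives
$$L-\beta_\alpha=\sum_i\sum_{I\subset V}\langle X_i(\alpha),\widehat Y_i(I)\rangle\,\chi_I\qquad\text{on }\{\pm1\}^V.$$
For each $i$, the terms with $I\subset J_i$ add up to the conditional expectation of $\langle X_i(\alpha),Y_i\rangle$ given the signs in $V\cap J_i$. This is a nonnegative function of fewer than $7r$ coordinates, so $\Lambda$ is nonnegative on it. Each other coefficient has modulus at most $\eta\,\mathrm{Tr}\,X_i(\alpha)$. Applying $\Lambda$, we obtain
$$-\varepsilon|V|\ \ge\ \Lambda(L)-\beta_\alpha\ \ge\ -14|V|\,2^{|V|}\eta\ =\ -\tfrac{14}{15}\,\varepsilon|V|,$$
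a contradiction. Thus (10) fails. Since $q\ge c/h$, the theorem follows. □

## 6 The lower bound for exact formulations

Fix $k$ and $m'$. We call a linear space $\mathcal Q$ of quadratic forms on a finite-dimensional space *factorable* if $(\Phi,v)\mapsto\Phi(v)$ is $(k,m')$-factorable, where $\Phi$ ranges over the positive definite members of $\mathcal Q$. Subspaces of a factorable space are factorable. The proof of Theorem 3.5 rests on three lemmas.

**Lemma 6.1.** *Let $\mathcal Q$ be factorable and let $\Phi_0\in\mathcal Q$ be positive semidefinite. Then the restrictions of the members of $\mathcal Q$ to $\ker\Phi_0$ form a factorable space.*

*Proof.* If $\Phi\in\mathcal Q$ is positive definite on $\ker\Phi_0$, then $\Phi+\Phi_0/t$ is positive definite for small $t>0$, by (F). It agrees with $\Phi$ on $\ker\Phi_0$. □

The next lemma is due to Averkov [2], who extended an argument of Fawzi [12]. We include the proof because our hypothesis involves only finite submatrices and definite forms.

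**Lemma 6.2.** *On the real polynomials of degree less than $R$, consider the space spanned by the forms $p\mapsto p(\tau)^2$, $\tau\in\mathbb R$. If it is factorable, then $k\ge R$.*

*Proof.* The space contains a positive definite form, so each form $p(\tau)^2$ is a limit of positive definite members. By Lemma 4.4, the function $(\tau,p)\mapsto p(\tau)^2$ is $(k,m')$-factorable.

Suppose that $k<R$, and let $Z\subset\mathbb R$ be a large finite set. For each $k$-subset $T\subset Z$, let $p_T$ be the monic polynomial of degree $k$ with zero set $T$. Write $p_T(\tau)^2=\sum_i\langle X_i(\tau),Y_i(T)\rangle$ for $\tau\in Z$. For any subset $T$, let $U_i(T)$ be the sum of the ranges of $X_i(\tau)$ over $\tau\in T$.

Colour each $k$-subset $T$ by $(\dim U_i(T))_{i\le m'}$. If $Z$ is large enough, Ramsey's theorem gives a set $W$ of $k+1$ points whose $k$-subsets all have the same colour. The space $U_i(W)\subset\mathbb R^k$ is spanned by at most $k$ of the ranges. So it equals $U_i(T)$ for some $k$-subset $T\subset W$, and hence for all of them.

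Take $\tau\in W$ and $T=W\setminus\{\tau\}$. Since $p_T$ vanishes on $T$, each $Y_i(T)$ annihilates $U_i(T)=U_i(W)$. Hence $p_T(\tau)=0$, which is false. □

**Lemma 6.3.** *Let $n\ge4$ be even and $0<d\mu n^2\le1$. There is a positive weight $\omega$, constant on each unit cell of $[0,n]$, with the following property. On the continuous piecewise linear functions that vanish at $0$ and $n$, the form*
$$g(v)=\int_0^n\omega\,\big(v'^2-d\mu v^2\big)$$
*is positive semidefinite. Its kernel is spanned by a function $\varphi$ that is positive on $(0,n)$ and has nonzero slope on every cell.*

*Proof.* Let $\omega=\kappa$ on the two end cells and $\omega=1$ elsewhere. For $\kappa=1$ the form is positive definite by Poincaré's inequality. For $\kappa=0$ it is negative on the function that equals 1 at all interior nodes. So its smallest eigenvalue is zero for some $\kappa\in(0,1)$.

The matrix of $g$ is tridiagonal with negative off-diagonal entries. By the Perron–Frobenius theorem, its kernel is spanned by a positive $\varphi$, which must be symmetric about $n/2$. Testing with the hat functions shows that $\omega\varphi'$ decreases strictly from cell to cell. If it vanished on a cell, it would also vanish on the mirror image of that cell. This is a different cell because $n$ is even, a contradiction. □

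*Proof of Theorem 3.5.* Let $\mu=\hat\lambda h^2$ and $m'=m+1$. Let $n$ be the largest even integer with $nh\le\min\{\ell_0,(d\hat\lambda)^{-1/2}\}$. For small $h$, both Proposition 4.1 with $\theta=1$ and Lemma 6.3 apply.

*Step 1: a net of fibres.* Let $H^0$ have the energy density $\prod_j\omega(x_j)\sum_i(\partial_iw_i)^2$. Write $x^{(i)}$ for the coordinates other than $x_i$. Since $\mathrm{Tr}(H^0)=d\prod_j\omega(x_j)$,
$$\Phi_{H^0}(w)=\sum_i\int\prod_{j\ne i}\omega(x_j)\ g\big(w_i(\cdot,x^{(i)})\big)\,dx^{(i)} .$$
This form is positive semidefinite. Its kernel $\mathcal N$ consists of the fields $w_i=\varphi(x_i)\,p_i(x^{(i)})$, where each $p_i$ is a continuous, cellwise multilinear function that vanishes on the boundary of $[0,n]^{d-1}$.

Let $F$ range over the cellwise constant symmetric fields supported in the upper left $d\times d$ block. Let $\mathcal Q$ be the space of the restrictions $\Phi_F|_{\mathcal N}$. Suppose that $\Phi_F$ is positive definite on $\mathcal N$. Then $H^0+tF$ is stable for small $t>0$, by (F) and because $H^0$ is positive definite on that block. Also $\Phi_{H^0+tF}=t\Phi_F$ on $\mathcal N$. Thus $\mathcal Q$ is factorable by Proposition 4.1.

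*Step 2: the forms in $\mathcal Q$.* Let $C=I_1\times\dots\times I_d$ be a cell, and let $C^{(i)}$ be its projection along the $i$-th axis. An off-diagonal entry $F_{ij}=F_{ji}$ on $C$ has no mass. It gives a nonzero multiple of
$$\int_Cp_ip_j\qquad(i\ne j).\tag{11}$$
Let $s_j>0$ be the value of $\varphi'^2$ on $I_j$, and let $t_j=\int_{I_j}\varphi^2$. A diagonal $F$ on $C$ gives
$$\sum_j\big(s_jF_{jj}-\mu t_j\mathrm{Tr}\,F\big)\int_{C^{(j)}}p_j^2 .$$
The $d$ coefficients can be prescribed freely unless $\mu\sum_jt_j/s_j=1$.

Fix $i$ and $C^{(i)}$. The ratio $t_i/s_i$ equals $1/3$ for $I_i=(0,1)$. It exceeds $1/3$ for $I_i=(1,2)$, because $\varphi(1)\varphi(2)>0$. So at least one of these two cells is not exceptional. Consequently $\mathcal Q$ contains all the forms
$$\int_{C^{(i)}}p_i^2 .\tag{12}$$

*Step 3: passage to lines.* Let $q=\lfloor(n-1)/3\rfloor$. Call a node of $[0,n]^{d-1}$ *selected* if all its coordinates lie in $\{3,6,\dots,3q\}$. Every other interior node is a vertex of a cell without selected vertices. Apply Lemma 6.1 to the sum of the forms (12) over all such cells and all $i$.

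On the kernel of this sum, each $p_i$ is free at the selected nodes and zero at the others. So there is one variable $z_\ell$ for each $\ell\in\mathcal L_q$. Each cell has at most one selected vertex. Hence (11) and (12) show that the space spanned by
$$z_\ell^2\quad(\ell\in\mathcal L_q),\qquad z_\ell z_{\ell'}\quad(\ell,\ell'\text{ intersecting})$$
is factorable.

*Step 4: passage to polynomials.* Let $d=2$. Apply Lemma 6.1 to the sum over $s\in[q]$ of the squared differences between the variables of the $s$-th horizontal and the $s$-th vertical line. This gives the space of all quadratic forms on $\mathbb R^q$. Lemma 6.2 yields $k\ge q$.

Let $d=3$. Denote the variables of the lines $(\cdot,s,t)$, $(s,\cdot,t)$ and $(s,t,\cdot)$ by $z^1_{st}$, $z^2_{st}$ and $z^3_{st}$. All products $z^1_{st}z^2_{s't}$ and $z^2_{st}z^3_{st'}$ belong to our space. Apply Lemma 6.1 to
$$\sum_{s,t}\big((z^1_{st}-z^2_{st})^2+(z^2_{st}-z^3_{st})^2\big).$$
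We obtain a factorable space of forms in a single $q\times q$ array $p(s,t)$. It contains every form that depends on only one row or only one column.

Let $\varrho=\lceil q/2\rceil$. Apply Lemma 6.1 once more, to the sum of the squared distances of all rows and columns from the value vectors of polynomials of degree less than $\varrho$. The kernel consists of the polynomials $p(s,t)$ of degree less than $\varrho$ in each variable.

For such $p$, the square $p^2$ has degree less than $q$ in each variable. By Lagrange interpolation, for each $\tau\in\mathbb R$ the form $p(\tau,\tau^\varrho)^2$ is a linear combination of the forms $p(s,t)^2$ with $s,t\in[q]$. Moreover, $p\mapsto p(\tau,\tau^\varrho)$ is a linear bijection onto the polynomials in $\tau$ of degree less than $\varrho^2$. Lemma 6.2 yields $k\ge\varrho^2$.

In both dimensions, $k\ge(q/2)^{d-1}\ge ch^{1-d}$. □

## 7 Concluding remarks

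**Remark 7.1.** A linear SDP and its dual have blocks of the same orders. So dualizing a formulation in the sense of Definition 3.1 does not avoid the bounds. By Proposition 3.2, the obstruction comes from the frequency constraint alone. This supports the decision in [21] to remove the large matrix constraint by a nonconvex substitution.

**Remark 7.2.** The theorems concern formulations that contain all of $\mathcal F_h$. They are not lower bounds on the time needed to find one nearly optimal design, and they do not restrict methods that generate constraints adaptively. Theorem 3.3 is asymptotic. Its constant depends on the size of a graph of large girth and is too small to be informative on practical meshes.

**Remark 7.3.** The designs in the proofs use very soft material inside the hole. We make no claim for a positive lower trace bound that is fixed independently of $h$.

## A Appendix

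*Proof of Lemma 4.3.* We may assume that $c(E^\circ)<\gamma$. To see this, take $E\in\mathcal E$ that satisfies (1) and $c(E)<\gamma$, and put $E^t=(1-t)E+tE^\circ$. The compliance is convex, and $c(E^\circ)$ is finite by Korn's inequality. So $c(E^t)<\gamma$ for small $t>0$. Also
$$a_{E^t}-\hat\lambda b_{E^t}\ge t\delta\,b_{E^\circ}\ge(t\delta^2/\bar\rho)\,b_{E^t}.$$
Hence $E^t$ satisfies Assumption 2.1 with a smaller $\delta$, and it can replace $E^\circ$.

Fix $x_0\in\Omega$, and let $Q$ be a cube of $n^d$ elements that contains $x_0$. For small $nh$, the concentric cube $2Q$ lies in $\Omega$. Put $E'=0$ on $Q$. Elsewhere let $E'$ be $\kappa$ times the element average of $E^\circ$, where $\kappa\ge1$ restores the volume $\bar v$. As $nh\to0$, we have $\kappa\to1$ and $E'\to E^\circ$ in $L^1$. In particular, $\mathrm{Tr}(E')<\bar\rho$ for small $nh$.

Every $u\in\mathcal V$ can be changed inside $Q$ so that
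$$\|e(u)\|_{L^2(2Q)}\le C\|e(u)\|_{L^2(2Q\setminus Q)}.$$
For a unit cube, subtract the rigid motion given by Korn's inequality on $2Q\setminus Q$, apply a bounded $H^1$ extension operator, and add the rigid motion again. The resulting estimate is invariant under scaling. This change affects neither $a_{E'}(u)$, nor $b_{E'}(u)$, nor the load term. Since $E'\succcurlyeq\delta I$ outside $Q$, Korn's inequality on $\Omega$ shows that the changed function satisfies
$$\|u\|_{H^1(\Omega)}^2\le C\,a_{E'}(u),\tag{13}$$
with $C$ independent of $n$ and $h$.

Consider any sequence of such designs $E'_j$ with $n_jh_j\to0$, and let $u_j\rightharpoonup u$ in $\mathcal V$. Then
$$b_{E'_j}(u_j)\to b_{E^\circ}(u),\qquad\liminf_j a_{E'_j}(u_j)\ge a_{E^\circ}(u).\tag{14}$$
The first statement holds because $u_j\to u$ in $L^2$, while the $E'_j$ are uniformly bounded and converge in measure. For the second, note that $E'_je(u)\to E^\circ e(u)$ in $L^2$ and
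$$a_{E'_j}(u_j)\ge2\int_\Omega\langle E'_je(u),e(u_j)\rangle-a_{E'_j}(u).$$

Suppose that b) fails along such a sequence. Then there are $u_j$ with $b_{E'_j}(u_j)=1$ and $a_{E'_j}(u_j)\le\hat\lambda$. By (13), we may assume that they converge weakly to some $u$. By (14), $b_{E^\circ}(u)=1$ and $a_{E^\circ}(u)\le\hat\lambda$. This contradicts Assumption 2.1.

Finally, suppose that $c_{h_j}(E'_j)\ge\gamma$ along such a sequence. Choose $\gamma'$ with $c(E^\circ)<\gamma'<\gamma$, and choose $u_j$ with $2\int_\Gamma f\cdot u_j-a_{E'_j}(u_j)\ge\gamma'$. By (13), we may again assume that the $u_j$ are bounded and converge weakly. Then (14) gives $c(E^\circ)\ge\gamma'$, a contradiction. □

## B Appendix

*Proof of Lemma 5.1.* Put $b=7r$. Choose $\rho\in(0,1)$ with $(6/\pi)\arccos(\rho^2)\le\varepsilon$, and then $t\in\mathbb N$ with $b\rho^t\le1-\rho$.

Cubic graphs of arbitrarily large girth exist [11]. Passing to the bipartite double cover, we obtain a cubic bipartite graph $G_0$ of girth greater than $b^2t$. By [19], every cubic graph has an edge signing whose signed adjacency matrix has all eigenvalues at most $2\sqrt2$. The corresponding form on $G_0$ satisfies
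$$L_0(\zeta)\ge(3-2\sqrt2)|\zeta|^2\ge|\zeta|^2/6 .$$
Replace each edge $uv$ by a path $u,u',v',v$. Give the middle edge the sign of $uv$, and give the other two the sign $+1$. This defines $G$.

By the Cauchy–Schwarz inequality, $L_0\le3L$. So the old vertices contribute at most $18L(\zeta)$ to $|\zeta|^2$. Since $\zeta_{u'}^2\le2\zeta_u^2+2(\zeta_u-\zeta_{u'})^2$, the new vertices contribute at most $(6\cdot18+2)L(\zeta)$. This proves a).

Two vertices of $G$ at distance at most $t$ are joined by a unique shortest path. Let $\sigma(u,v)$ be the product of the signs along it. Define
$$S(u,v)=\begin{cases}1&u=v,\\ \sigma(u,v)\,\rho^{1+\mathrm{dist}(u,v)}&1\le\mathrm{dist}(u,v)\le t,\\ 0&\text{otherwise.}\end{cases}$$
We claim that $S$ is positive semidefinite on every set $T$ of at most $b$ vertices.

Join the points of $T$ by those shortest paths that have length at most $t$. The resulting subgraph has fewer than $b^2t$ edges, so it is a forest. Root each tree and give the roots independent uniform signs. Independently for each edge, let the child equal its parent times the edge sign with probability $(1+\rho)/2$, and the opposite value otherwise.

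Let $S'$ be the covariance matrix of these signs on $T$. Its entry for $u,v$ is the product of the numbers $\sigma_e\rho$ along the forest path, or zero if there is no such path. Thus $S$ agrees with $\rho S'+(1-\rho)I$ on pairs at distance at most $t$ in $G$. The other entries differ by at most $\rho^t$. The difference has norm at most $b\rho^t\le1-\rho$, which proves the claim.

For $|I|\le b$, put $\Lambda(\chi_I)=\mathbb E\prod_{u\in I}\mathrm{sign}(g_u)$, where $(g_u)_{u\in I}$ is a centred Gaussian vector with covariance $S|_I$. For $|I|>b$, put $\Lambda(\chi_I)=0$. Marginals of Gaussian vectors are consistent. So on functions of any fixed set of at most $b$ coordinates, $\Lambda$ is a true expectation. This gives b).

For an edge $uv$, the variables $g_u$ and $\sigma_{uv}g_v$ have correlation $\rho^2$. Hence
$$\Lambda\big((\zeta_u-\sigma_{uv}\zeta_v)^2\big)=\frac4\pi\arccos(\rho^2).$$
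There are at most $3|V|/2$ edges, and c) follows. □
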